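\documentclass[prb,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\F}{{\mathcal F}}
\begin{document}

\title{Schr\"odinger equation with a random potential and dispersion compensation:\\ Universal timing jitter at long distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cross-phase modulation in an optical fiber can be modeled by a linear Schr\"odinger equation with a Gaussian potential that is white along the fiber and band-limited in time. Green, Littlewood, Mitra and Wegener found that the squared width of the averaged pulse grows with the fiber length as $L^3$, and used it to estimate the timing jitter. We determine the jitter itself, the variance of the centroid of the unfiltered output, as $L\to\infty$ for a fixed medium and a fixed input of finite rms duration and bandwidth. If a constant dispersion $\beta\neq0$ is compensated at the receiver, the jitter is asymptotic to $2\sqrt3\,|\beta|L$. If it is compensated in every span, the jitter grows as $\ln L$, with an explicit coefficient that depends only on the dispersion map. In both cases the strength and spectrum of the potential and the shape of the pulse drop out of the leading term, and the suitably rescaled centroid converges to Brownian motion. The proofs hold at every nonzero strength of the potential.
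\end{abstract}
\maketitle

\section{Introduction}

\subsection{General}

A fluctuating medium moves the center of a pulse and also changes its shape. Averaging the output power over the medium adds these two effects together. A soliton keeps its shape, so the spreading of its averaged power measures the motion of its center, which obeys the cubic law of Gordon and Haus~\cite{GH}. A linear pulse need not keep its shape, and the two effects have to be separated.

Green, Littlewood, Mitra and Wegener~\cite{GLMW} studied linear pulses in the model of Mitra and Stark~\cite{MS}, where cross-phase modulation (XPM) by the other sub-bands of a multiplexed fiber appears as a random potential. They define the arrival time as the centroid of the output power, and the timing jitter as its variance. They estimate this variance by the squared width of the two-particle Green's function, obtain $L^3$, and argue that the dispersion map does not affect the answer. The variance of a centroid is, however, quartic in the field. It belongs to the four-particle Green's function, which they leave unevaluated. We ask how the centroid actually moves, and how its motion depends on where the dispersion is compensated.

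The cubic growth of the averaged width is well established~\cite{JK}. Calculations of jitter in fibers usually use perturbation theory or an assumed pulse shape~\cite{Ablowitz,McKinstrie}, and there are rigorous results for small noise~\cite{DG}. In other settings it is known that a center can move more slowly than a packet spreads. This happens for directed waves on a lattice~\cite{SKR,BTS}. In atmospheric optics, the wander of a beam becomes small compared with its radius once strong turbulence breaks the beam up~\cite{Fante}. The closest calculation known to us is the approximate, partly numerical treatment of that problem by Berman, Chumak and Gorshkov~\cite{BCG}. None of these three works on wander and directed waves involves dispersion compensation.

On the technical side, Dashen~\cite{Dashen} argued that strong scattering reduces fourth moments to two pairings of second moments. Garnier and S{\o}lna~\cite{GS} proved a Gaussian rule for fourth moments, and Bal and Nair~\cite{BN} for all moments, in scaling limits where the medium and the beam depend on a small parameter. Here both are fixed, and we need errors small enough to be integrated along the whole fiber. To our knowledge, the laws stated below have not been obtained before.

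\subsection{Jitter in a dispersion compensated fiber}

We take the potential to be white along the fiber, with a bounded, band-limited spectrum. The input has finite rms duration and bandwidth, and the output is not filtered. Consider $N_s$ identical spans, each of which accumulates a dispersion $D_s=2|\beta|\times(\text{span length})>0$. As $N_s\to\infty$, the variance of the arrival time satisfies
\begin{align}
\av{\delta T^2}&\sim\sqrt3\,D_s\,N_s
&&\text{with compensation at the receiver},\label{intro1}\\
\av{\delta T^2}&\sim\frac{D_s}{\sqrt3}\,\ln N_s
&&\text{with compensation after every span}.\label{intro2}
\end{align}
The potential is the only source of jitter, yet neither formula contains it. In both cases the arrival time is asymptotically Gaussian. With no compensation the variance grows as $N_s^2$. Section~\ref{sec:jitter} gives the result for general periodic arrangements of fiber and compensators.

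There is a simple heuristic reason for the cancellation. The potential makes each part of the pulse diffuse in frequency at some rate $\kappa$. When the pulse has broken into ${\cal N}$ speckles, the kicks largely average out, and its mean frequency diffuses at the rate $\kappa/{\cal N}$. But ${\cal N}$ is the time--frequency area of the pulse, and this area is created by the same kicks. After a distance $z$ one finds ${\cal N}\approx2\kappa z\sigma_z$, where $\sigma_z$ is the standard deviation of the accumulated dispersion over $[0,z]$. The rate is therefore $1/(2z\sigma_z)$, whatever the value of $\kappa$.

Sections~\ref{sec:stat} and~\ref{sec:calc} prove this formula for the average rate. The Appendix shows that the integrated rate is self-averaging, which gives the Gaussian limit.

\section{The Model}

With loss absorbed into the field, the equation of Ref.~\onlinecite{GLMW} is
\begin{equation}
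i\partial_zE=\beta(z)\,\partial_t^2E+V(z,t)E,\qquad
\av{V(z,t)V(z',t')}=\delta(z-z')\int S(\nu)e^{i\nu(t-t')}d\nu ,
\label{model}
\end{equation}
where $V$ is real, centered and Gaussian. Angular brackets denote the average over $V$, and $\av{\cdot}_s$ is the conditional average given $V$ on $[0,s]$. Scalar products are written $(\cdot,\cdot)$.

The dispersion map is described by $D(z)=-2\int_0^z\beta$. A compensating element carries no potential and is represented by a jump of $D$. The unit of length is the period of the map. We assume the following throughout.
\begin{enumerate}
\item[(A)] $S\ge0$ is even, bounded and compactly supported, and $\eta=\int S\,d\nu>0$. We put $\kappa=\int\nu^2S\,d\nu$.
\item[(B)] $D$ is piecewise continuous, is not almost everywhere constant, and satisfies $D(z+1)=D(z)+b$ for some $b$.
\item[(C)] The input is deterministic, $\|E_{in}\|_2=1$, and $tE_{in}$ and $\partial_tE_{in}$ are square integrable.
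\end{enumerate}
Thus $b$ is the residual dispersion per period. The flat, band-limited spectrum used in Ref.~\onlinecite{GLMW} satisfies (A).

Let $\omega=-i\partial_t$ and $\phi_z=e^{iD(z)\omega^2/2}E(z,\cdot)$, with $\phi_0=E_{in}$. Formally $i\partial_z\phi_z=V(z,t+D(z)\omega)\phi_z$. To make this precise, choose an orthonormal basis $\varphi_j$ of $L^2(\mathbb R)$ with $\varphi_j(-\nu)=\varphi_j(\nu)^*$, and set
\[
g_j(t)=\int\sqrt{S(\nu)}\,\varphi_j(\nu)e^{i\nu t}d\nu .
\]
These functions are real, with $\sum g_j^2=\eta$, $\sum g_jg_j'=0$ and $\sum g_j'^2=\kappa$. We may write $V\,dz=\sum g_j(t)\,dB_j(z)$ with independent Brownian motions $B_j$. The energy-conserving (Stratonovich) interpretation~\cite{DP} of Eq.~(\ref{model}) is the It\^o equation
\begin{equation}
d\phi_z=-i\sum_jA_j\phi_z\,dB_j-\frac\eta2\phi_z\,dz,\qquad A_j=g_j\big(t+D(z)\omega\big).
\label{ito}
\end{equation}
Its coefficients are bounded, locally uniformly in $z$, both on $L^2$ and on the space of pulses with $\phi,t\phi,\omega\phi\in L^2$. It therefore has a unique solution, which stays in the latter space and has $\|\phi_z\|_2=1$.

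A final compensator brings the net dispersion to a chosen value $D_*$, so that $E_{out}=e^{-iD_*\omega^2/2}\phi_L$. Full compensation means $D_*=0$. The arrival time and mean frequency are
\begin{equation}
T_L=\int t\,|E_{out}(t)|^2dt=\big(\phi_L,(t+D_*\omega)\phi_L\big),\qquad \Omega_L=(\phi_L,\omega\phi_L).
\end{equation}
We omit amplifier noise in order to isolate the effect of XPM.

\section{Arrival Time Statistics}
\label{sec:stat}

For $\xi\in\mathbb R^2$ let $U(\xi)=e^{i(\xi_1t+\xi_2\omega)}$. The ambiguity function of the pulse and its squared modulus are
\[
\chi_z(\xi)=(\phi_z,U(\xi)\phi_z),\qquad p_z=|\chi_z|^2 .
\]
We also use
\[
\xi\wedge\xi'=\xi_1\xi_2'-\xi_2\xi_1',\qquad e_z=(1,D(z)),\qquad y_z(\xi)=e_z\wedge\xi=\xi_2-D(z)\xi_1 ,
\]
and the symplectic Fourier transform $\F u(\xi)=\hat u(\xi)=(2\pi)^{-1}\int e^{i\xi\wedge\xi'}u(\xi')d\xi'$. This transform is unitary, and $\F^2=1$. For every normalized pulse,
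\begin{equation}
0\le p_z\le1,\qquad \int p_z\,d\xi=2\pi,\qquad \hat p_z=p_z .
\label{moyal}
\end{equation}
The last two relations are classical consequences of Moyal's identity~\cite{Folland}, applied to the pulses $\phi_z$ and $U(\xi)\phi_z$.

For an observable $O$, Eq.~(\ref{ito}) gives
\begin{equation}
d(\phi,O\phi)=\sum_j(\phi,i[A_j,O]\phi)\,dB_j+\Big(\phi,\Big[\sum_jA_jOA_j-\eta O\Big]\phi\Big)dz .
\label{obs}
\end{equation}
We have $i[A_j,\omega]=-g_j'(t+D\omega)$ and $i[A_j,t]=Dg_j'(t+D\omega)$. For these two observables the drift vanishes, because $\sum g_jg_j'=0$. Hence $\Omega_z$ and $T_z$ are continuous martingales, with $dT_z=(D_*-D(z))\,d\Omega_z$. This is the Ehrenfest argument used for beam wander~\cite{Cook}. By Parseval's identity, the quadratic variation of $\Omega_z$ grows at the rate
\begin{equation}
q_z=\mu_z(p_z),\qquad\text{where}\qquad \mu_z(u)=\int\nu^2S(\nu)\,u(\nu e_z)\,d\nu .
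\end{equation}
The jitter is therefore exactly
\begin{equation}
\av{\delta T_L^2}=\int_0^L(D(z)-D_*)^2\av{q_z}\,dz .
\label{jitter}
\end{equation}
For comparison, let $W_L$ be the rms width of the output about its own centroid. It\^o's formula for $\|(t+D_*\omega)\phi_z\|_2^2$ gives
\begin{equation}
\av{W_L^2}+\av{\delta T_L^2}=W_0^2+\kappa\int_0^L(D(z)-D_*)^2dz .
\label{total}
\end{equation}
This sum is what the two-particle Green's function measures.

Now take $O=U(\xi)$ in Eq.~(\ref{obs}), and use $U(\xi)U(\xi')=e^{-i\xi\wedge\xi'/2}U(\xi+\xi')$. The result is
\begin{equation}
d\chi_z=\sum_j\chi^{(j)}_zdB_j-\tfrac12a(y_z)\chi_z\,dz,\qquad
\chi_z^{(j)}(\xi)=2\int\sqrt S\,\varphi_j\sin\frac{\nu y_z(\xi)}2\,\chi_z(\xi+\nu e_z)\,d\nu ,
\label{chi}
\end{equation}
where $a(y)=2\int S(\nu)(1-\cos\nu y)\,d\nu$. Parseval's identity gives $\sum_j|\chi_z^{(j)}|^2=J_zp_z$, with
\begin{equation}
J_zu(\xi)=4\int S(\nu)\sin^2\frac{\nu y_z(\xi)}2\,u(\xi+\nu e_z)\,d\nu .
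\end{equation}
The drift of $p_z$ is thus $-K_zp_z$, where $K_z=a(y_z)-J_z$. For $I=[s,z]$, let $P_I$ be the propagator of $\partial_ru=-K_ru$ from $s$ to $z$. Then
\begin{equation}
\av{p_z}_s=P_{[s,z]}\,p_s .
\label{markov}
\end{equation}
This is the part of the four-particle Green's function that we need.

Since $y_z$ is constant along $e_z$ and $S$ is even, $J_z$ is symmetric. It is positivity preserving, and $J_z1=a(y_z)\le4\eta$. So $-K_z$ generates a Markov jump process that preserves Lebesgue measure. Similar Markov chains for squared expectation values are used for random quantum circuits~\cite{ODP}. Both $P_I$ and its adjoint $P_I^*$ act on bounded Borel functions, and both are contractions for $\|\cdot\|_2$ and for
\[
\|u\|_*=\|u\|_1+\sup|u|\ \ge\ \|u\|_2 .
\]

Let $Y_z$ be multiplication by $y_z$, and let $X_z=-ie_z\cdot\nabla_\xi=\F Y_z\F$. These two operators commute, and
\begin{equation}
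K_z=f(X_z,Y_z),\qquad f(x,y)=2\int S(\nu)(1-\cos\nu x)(1-\cos\nu y)\,d\nu .
\end{equation}
This is the usual potential of the fourth-moment equation~\cite{GS}, in its translation invariant sector. It shows that $0\le K_z\le8\eta$, and that $K_z$ and $P_I$ commute with $\F$.

\section{Calculations}
\label{sec:calc}

We first estimate the two ways of pairing four fields into two ladder series. We then bound everything else, and finally evaluate $\av{q_z}$. In this section $I=[s,z]$ has length $\ell$, and
\[
k=2\ \text{ if }b\ne0,\qquad k=1\ \text{ if }b=0,\qquad \theta=1/48 .
\]
The exponent $\theta$ is not optimized. Positive constants $c,C$ depend only on $S$ and $D$ until an input pulse is inserted. An unmarked norm is the operator norm on $L^2(\mathbb R^2)$.

\subsection{The two ladder terms}

Define
\[
m_I=\exp\Big[-\int_Ia(y_r)\,dr\Big],\qquad Q_I=\int_Iy_r^2\,dr,\qquad P_I^Yu=m_Iu,\qquad P^X_I=\F P_I^Y\F .
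\]
By Eq.~(\ref{chi}), $|\av{\chi_z}|^2=P^Y_{[0,z]}p_0$. Thus $P^Y$ is one pairing and $P^X$ is the exchanged one. The Dyson equations are
\begin{equation}
P_I-P_I^Y=\int_IP_{[r,z]}J_rP^Y_{[s,r]}\,dr=\int_IP^Y_{[r,z]}J_rP_{[s,r]}\,dr .
\label{dyson}
\end{equation}
They hold on $L^2$, and pointwise on bounded Borel functions. On $L^2$ they also hold with $P^X$ and $\F J_r\F$ in place of $P^Y$ and $J_r$.

With $h(x)=\min(x^2,1)$, we have
\begin{equation}
a(y)\ge c\,h(y),\qquad f(x,y)\ge c\,h(x)h(y),\qquad 0\le\kappa y^2-a(y)\le Cy^4 .
\label{coercive}
\end{equation}
The last bound is Taylor's theorem. For the first two, consider the frequencies $\nu$ in the support of $S$ with $1-\cos\nu x<\epsilon h(x)$. They lie in at most $C(1+|x|)$ intervals of length $C\sqrt{\epsilon h(x)}/|x|$, so they have measure at most $C\sqrt\epsilon$. For a small fixed $\epsilon$ they carry at most a quarter of $\int S$, uniformly in $x$. Discarding these frequencies for $x$ and for $y$ proves both bounds.

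\begin{lemma}\label{l1}
There is $\ell_0\ge2$ such that, for $\ell\ge\ell_0$ and every $r\in I$,
\begin{equation}
c\,Q_I\le\ell y_r^2+\ell^{2k-1}\xi_1^2\le C\,Q_I,\qquad m_I\le e^{-c\ell}+e^{-cQ_I}.
\end{equation}
In particular, $\int Q_I^je^{-cQ_I}d\xi\le C_j\ell^{-k}$ for each $j\ge0$.
\end{lemma}

\begin{proof}
The oscillation of $D$ on $I$ is at most $C\ell^{k-1}$. There are sets $I_1,I_2\subset I$ of measure at least $c\ell$ such that $|D(r_1)-D(r_2)|\ge c\ell^{k-1}$ whenever $r_i\in I_i$. If $b\ne0$, take the outer thirds of $I$. If $b=0$, take the parts of $I$ where $D\le d_1$ and where $D\ge d_2$, for suitable $d_1<d_2$.

Put $\rho=y_r^2+\ell^{2k-2}\xi_1^2$. Since $y_{r'}-y_r=(D(r)-D(r'))\xi_1$, we have $y_{r'}^2\le C\rho$ for all $r'\in I$, and $y_{r_1}^2+y_{r_2}^2\ge c\rho$. The latter also gives $h(y_{r_1})+h(y_{r_2})\ge c\min(1,\rho)$. Average over $I_1\times I_2$ and use Eq.~(\ref{coercive}). This yields $c\ell\rho\le Q_I\le C\ell\rho$ and $\int_Ia(y_{r'})dr'\ge c\ell\min(1,\rho)$.
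\end{proof}

\begin{lemma}\label{l2}
For every $I$ and every $r\in I$,
\begin{equation}
\|P_I^Yu\|_2+\|P_I^Xu\|_2\le C(1+\ell)^{-k/2}\|u\|_*,\qquad
\|J_rP_I^Y\|=\|P_I^YJ_r\|\le C(1+\ell)^{-5/4}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\ell\ge\ell_0$. In both estimates the term $e^{-c\ell}$ in Lemma~\ref{l1} gives an exponentially small contribution. The first estimate then follows from $|u|,|\hat u|\le\|u\|_*$.

For the second, use the area-preserving coordinates $(\xi_1,y_r)$. On the line $y_r=y$, the operator $J_r$ is convolution in $\xi_1$ with $4S(\nu)\sin^2(\nu y/2)$, whose $L^2$ norm is at most $Cy^2$. Also $Q_I\ge c\ell(y^2+\xi_1^2)$ there. With norms taken on this line, the Young and Cauchy--Schwarz inequalities give
\[
\|J_r(e^{-cQ_I}|u|)\|_2\le Cy^2\|e^{-cQ_I}u\|_1\le Cy^2e^{-c\ell y^2}\ell^{-1/4}\|u\|_2\le C\ell^{-5/4}\|u\|_2 .
\]
Square this and integrate over $y$.
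\end{proof}

\subsection{Vertex corrections}

The operator $K_r$ damps a function unless $X_r$ or $Y_r$ is small on it. If there is little damping at two points with different values of $D$, the uncertainty principle forces the same alternative at both. This is the idea of the next proof.

\begin{proposition}\label{p3}
For every $I$, $\|P_I-P_I^X-P_I^Y\|\le C(1+\ell)^{-\theta}$.
\end{proposition}

\begin{proof}
We may assume that $\ell$ is large. Let $\|u\|_2=1$ and $u_r=P_{[s,r]}u$. Since $2\int_I(u_r,K_ru_r)dr\le1$, there is an integer $n$ such that $[n,n+2]$ lies in the middle third of $I$ and
\[
\int_n^{n+2}(u_r,K_ru_r)\,dr\le C/\ell .
\]
As $K_r$ is bounded, $\|u_r-u_n\|_2\le C\ell^{-1/2}$ on this interval. By (B), $[0,2]$ contains two sets of positive measure on which the values of $D$ are separated. Translating them by $n$, we find $r_1,r_2\in[n,n+2]$ with
\[
c\le|D(r_1)-D(r_2)|\le C,\qquad (u_n,K_{r_i}u_n)\le C/\ell\quad(i=1,2).
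\]

Set $\epsilon=\ell^{-1/6}$. Let $\pi_i^X$ and $\pi_i^Y$ be the spectral projections of $X_{r_i}$ and $Y_{r_i}$ onto $[-\epsilon,\epsilon]$. These two commute, so $N_i=(1-\pi_i^X)(1-\pi_i^Y)$ is a projection. By Eq.~(\ref{coercive}), $K_{r_i}\ge c\epsilon^4N_i$. Hence
\[
\|N_iu_n\|_2\le C\epsilon^{-2}\ell^{-1/2}=C\epsilon,\qquad u_n=(1-N_1)(1-N_2)u_n+O(\epsilon).
\]

On each line parallel to $e_{r_1}$, the projection $\pi_2^Y$ confines $\xi_1$ to an interval of length $2\epsilon/|D(r_1)-D(r_2)|$, while $\pi_1^X$ confines the conjugate variable to $[-\epsilon,\epsilon]$. Their product has Hilbert--Schmidt norm at most $C\epsilon$ on the line. Thus $\|\pi_1^X\pi_2^Y\|\le C\epsilon$, and likewise $\|\pi_1^Y\pi_2^X\|\le C\epsilon$. Expand $(1-N_1)(1-N_2)$ using $1-N_i=\pi_i^X+\pi_i^Y-\pi_i^X\pi_i^Y$. Seven of the nine terms contain one of these small products, so
\begin{equation}
u_n=\Pi^Xu_n+\Pi^Yu_n+O(\epsilon),\qquad \Pi^Y=\pi_1^Y\pi_2^Y,\quad \Pi^X=\pi_1^X\pi_2^X=\F\Pi^Y\F .
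\label{split}
\end{equation}

On the support of $\Pi^Y$ we have $|\xi_1|\le C\epsilon$, and therefore $|y_r|\le C\epsilon(1+|r-n|)$. The norm of $J_r$ on the line $y_r=y$ is at most $a(y)\le\kappa y^2$. Hence $\|J_r\Pi^Y\|\le C\epsilon^2(1+|r-n|)^2$. Since $\Pi^Y$ commutes with $P^Y$, Lemma~\ref{l2} and the two forms of Eq.~(\ref{dyson}) give
\[
\|(P_{[n,z]}-P^Y_{[n,z]})\Pi^Y\|+\|\Pi^Y(P_{[s,n]}-P^Y_{[s,n]})\|
\le C\int_1^\infty\min(\epsilon^2x^2,x^{-5/4})\,dx\le C\epsilon^{1/8}.
\]
For the last step, split the integral at $x=\epsilon^{-1/2}$.

Outside the support of $\Pi^Y$, Lemma~\ref{l1} gives $m_I\le2e^{-c\ell\epsilon^2}$. It follows that
\[
\|P_{[n,z]}\Pi^YP_{[s,n]}-P_I^Y\|\le C\epsilon^{1/8}=C\ell^{-\theta}.
\]
Conjugation by $\F$ gives the same bound with $X$ in place of $Y$. Applying $P_{[n,z]}$ to Eq.~(\ref{split}) completes the proof.
\end{proof}

The quantity we want is of order $\ell^{-k}$, so this error is still too large. We improve it by using conservation of mass, in the manner of Nash's heat kernel estimate~\cite{Nash}.

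\begin{proposition}\label{p4}
If $\|u\|_*,\|v\|_*\le1$, then
\begin{equation}
|(v,P_Iu)|\le C(1+\ell)^{-k},\qquad
\big|\big(v,(P_I-P_I^X-P_I^Y)u\big)\big|\le C(1+\ell)^{-k-\theta}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\Phi(\ell)$ be the supremum of $\ell^{k/2}\|P_Iu\|_2$ over intervals of length $\ell$ and over $\|u\|_*\le1$. Clearly $\Phi(\ell)\le\ell^{k/2}$. Cut an interval of length $2\ell$ in half, and apply Proposition~\ref{p3} and Lemma~\ref{l2} to its second half. This gives $\Phi(2\ell)\le C\ell^{-\theta}\Phi(\ell)+C$, so $\Phi$ is bounded. The same argument applies to adjoints. Thus
\begin{equation}
\|P_Iu\|_2+\|P_I^*v\|_2\le C(1+\ell)^{-k/2}.
\label{decay}
\end{equation}
Cutting $I$ in half now proves the first assertion.

For the second, let $\ell\ge2$ and divide $I$ into thirds, so that $P_I=P_3P_2P_1$. Proposition~\ref{p3} and Eq.~(\ref{decay}) give
\[
(v,P_Iu)=\big(P_3^*v,(P_2^X+P_2^Y)P_1u\big)+O(\ell^{-k-\theta}).
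\]
By Eq.~(\ref{dyson}), Lemma~\ref{l2} and Eq.~(\ref{decay}),
\[
\|P_2^Y(P_1-P_1^Y)u\|_2+\|P_2^Y(P_3^*-P_3^Y)v\|_2
\le C\ell^{-5/4}\int_0^\ell\frac{dx}{(1+x)^{k/2}}\le C\ell^{-k/2-\theta}.
\]
In $(P_3^*v,P_2^YP_1u)$ we may therefore replace first $P_1$ by $P_1^Y$, and then $P_3^*$ by $P_3^Y$. Each replacement costs $O(\ell^{-k-\theta})$, because the other factor has norm $O(\ell^{-k/2})$. What remains is $(v,P_I^Yu)$. The term with $P_2^X$ is treated in the same way, using $\F J_r\F$.
\end{proof}

\subsection{Calculation of $\av{q_z}$}

The measure $\mu_z$ lives on a line, so Proposition~\ref{p4} does not apply to it directly. One jump of the Markov process spreads it over the plane. For $\ell\ge\ell_0$ define
\[
\Gamma_I=\frac1{2\pi}\,\F e^{-\kappa Q_I}.
\]
This is a centered Gaussian probability density, and $c\ell^{-k}\le\Gamma_I(0)\le C\ell^{-k}$.

\begin{proposition}\label{p5}
For $\ell\ge2\ell_0$ and every bounded, integrable Borel function $u$,
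\begin{equation}
\big|\mu_z(P_Iu)-\kappa(\Gamma_I,u)\big|\le C\ell^{-k-\theta}\|u\|_* .
\end{equation}
\end{proposition}

\begin{proof}
The second form of Eq.~(\ref{dyson}) gives
\begin{equation}
\mu_z(P_Iu)=\mu_z(m_Iu)+\int_I(w_r,P_{[s,r]}u)\,dr .
\label{lastjump}
\end{equation}
Here, with $d=D(z)-D(r)$, we have $w_r=0$ if $d=0$, and otherwise
\begin{equation}
w_r(\nu e_z+\nu'e_r)=4\nu^2S(\nu)S(\nu')\,m_{[r,z]}(\nu e_z)\,\frac{\sin^2(\nu\nu'd/2)}{|d|}.
\label{w}
\end{equation}
The denominator is the Jacobian of $(\nu,\nu')\mapsto\nu e_z+\nu'e_r$, and $y_r=\nu d$ at this point.

Write $\tau=z-r$ and $\Psi(\tau)=(1+\tau)^{-k-1/2}$. Lemma~\ref{l1} gives
\[
m_{[r,z]}(\nu e_z)\le Ce^{-c\tau}+\exp(-c\tau^{2k-1}\nu^2).
\]
So $\mu_z(m_{[r,z]})\le C\Psi(\tau)$, and $|\nu|^3m_{[r,z]}(\nu e_z)\le C\Psi(\tau)$ on the support of $S$. Using $\sin^2x\le\min(1,|x|,x^2)$, we obtain
\begin{equation}
\|w_r\|_1\le C\Psi(\tau),\qquad 0\le w_r\le C\Psi(\tau)\min(1,|y_r|).
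\label{wbound}
\end{equation}
Equation~(\ref{lastjump}) also holds for $u=1$, where its left side is $\kappa$. This shows that
\begin{equation}
\int_{\tau\le\ell/2}\|w_r\|_1\,dr=\kappa+O(\ell^{-1/2}).
\label{mass}
\end{equation}

Now let $\|u\|_*\le1$. The first term of Eq.~(\ref{lastjump}) is $O(\ell^{-k-1/2})$. By Proposition~\ref{p4}, the range $\tau>\ell/2$ contributes $O(\ell^{-k-1/2}\ln\ell)$. For $\tau\le\ell/2$, put $m=m_{[s,r]}$ and $Q=Q_I$. The same proposition gives
\begin{equation}
(w_r,P_{[s,r]}u)=(w_r,mu)+(\hat w_r,m\hat u)+O\big(\Psi(\tau)\ell^{-k-\theta}\big).
\label{two}
\end{equation}
By Lemma~\ref{l1}, $Q_{[s,r]}\ge cQ$, so $m\le e^{-c\ell}+e^{-cQ}$. Also $y_{r'}^2\le CQ/\ell$ for all $r'\in I$. Together with Eq.~(\ref{wbound}), these bounds show that $(w_r,mu)=O(\Psi(\tau)\ell^{-k-1/2})$.

For the second term of Eq.~(\ref{two}), the last bound in Eq.~(\ref{coercive}) gives
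\[
0\le\kappa Q-\int_s^ra(y_{r'})\,dr'\le C\,\frac{Q^2+\tau Q}{\ell},
\qquad\text{hence}\qquad
0\le m-e^{-\kappa Q}\le e^{-c\ell}+C\,\frac{Q^2+\tau Q}{\ell}\,e^{-cQ}.
\]
Since $\xi\wedge(\nu e_z+\nu'e_r)=-\nu y_z-\nu'y_r$, and $\nu,\nu'$ are bounded in Eq.~(\ref{w}),
\[
\Big|\hat w_r-\frac{\|w_r\|_1}{2\pi}\Big|\le C\Psi(\tau)\,(Q/\ell)^{1/2}.
\]
Replace first $m$ by $e^{-\kappa Q}$, and then $\hat w_r$ by $\|w_r\|_1/2\pi$. The error containing $e^{-c\ell}$ is bounded by Cauchy--Schwarz. The others are bounded using $|\hat u|\le1$, $|\hat w_r|\le C\Psi(\tau)$ and Lemma~\ref{l1}. We find
\[
(\hat w_r,m\hat u)=\|w_r\|_1(\Gamma_I,u)+O\Big(\Psi(\tau)\,\ell^{-k}\big[\ell^{-1/2}+\tau/\ell\big]\Big).
\]
Finally, integrate over $\tau\le\ell/2$. The result follows from Eq.~(\ref{mass}) and the bounds $\int_0^\infty\Psi\,d\tau\le C$, $\int_0^\ell\tau\Psi\,d\tau\le C\ell^{1/2}$ and $|(\Gamma_I,u)|\le C\ell^{-k}$.
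\end{proof}

Take $I=[0,z]$ and $u=p_0$. Equations~(\ref{moyal}) and~(\ref{markov}) give
\begin{equation}
\av{q_z}=\frac\kappa{2\pi}\int e^{-\kappa Q_{[0,z]}}\,p_0\,d\xi+O(z^{-k-\theta}).
\label{q1}
\end{equation}
By (C) and Lemma~\ref{l1}, $0\le1-p_0\le C|\xi|^2\le CQ_{[0,z]}/z$. Replacing $p_0$ by $1$ therefore costs $O(z^{-k-1})$. The determinant of the quadratic form $Q_{[0,z]}$ is
\[
z\int_0^zD^2dr-\Big(\int_0^zD\,dr\Big)^2=z^2\sigma_z^2 ,
\]
where $\sigma_z$ is the standard deviation of $D$ on $[0,z]$. The Gaussian integral equals $\pi/(\kappa z\sigma_z)$, and $\kappa$ cancels:
\begin{equation}
\av{q_z}=\frac1{2z\sigma_z}+O(z^{-k-\theta}).
\label{rate}
\end{equation}

\section{Timing Jitter}
\label{sec:jitter}

\begin{theorem}
Assume (A)--(C), fix $S$, $D$ and the input, and let $L\to\infty$.
\begin{enumerate}
\item[(i)] If $b\ne0$ and $D_*$ is fixed, then
\begin{equation}
\av{\delta T_L^2}=\sqrt3\,|b|\,L+O(L^{1-\theta}).
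\end{equation}
The process $(T_{xL}-T_0)/(\sqrt3\,|b|L)^{1/2}$, $0\le x\le1$, converges in law in $C[0,1]$ to standard Brownian motion.
\item[(ii)] Let $b=0$ and let $D_*$ be fixed. Let $\bar D$ and $\sigma>0$ be the mean and standard deviation of $D$ over a period. Then
\begin{equation}
\av{\delta T_L^2}=G\ln L+O(1),\qquad G=\frac{\sigma^2+(\bar D-D_*)^2}{2\sigma}.
\end{equation}
The process $(T_{L^x}-T_1)/(G\ln L)^{1/2}$, $0\le x\le1$, converges in law in $C[0,1]$ to standard Brownian motion.
\item[(iii)] If $b\ne0$, then $\Omega_L$ converges almost surely and in mean square to a variable $\Omega_\infty$ of finite, nonzero variance. Without the final compensator, that is, for $D_*=D(L)$, we have $T_L/L\to b\,\Omega_\infty$ in mean square.
\end{enumerate}
The error terms may depend on $S$, $D$, the fixed value of $D_*$ and the input.
\end{theorem}

\begin{proof}
If $b\ne0$, then $D(z)=bz+O(1)$ and $\sigma_z=|b|z/\sqrt{12}+O(1)$. If $b=0$, then $\sigma_z=\sigma+O(1/z)$. Equation~(\ref{rate}) becomes, respectively,
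\[
\av{q_z}=\frac{\sqrt3}{|b|z^2}+O(z^{-2-\theta}),\qquad
\av{q_z}=\frac1{2\sigma z}+O(z^{-1-\theta}).
\]
Substituting in Eq.~(\ref{jitter}), and using $q_z\le\kappa$ for bounded $z$, gives the two variances.

The martingale $T_L$ has quadratic variation $[T]_L=\int_0^L(D-D_*)^2q_z\,dz$. The Appendix proves that, in cases (i) and (ii),
\begin{equation}
[T]_L/\av{\delta T_L^2}\longrightarrow1\quad\text{in mean}.
\label{lln}
\end{equation}
Each rescaled process is thus a continuous martingale, starting at zero, whose quadratic variation at every $x$ converges in probability to $x$. By the martingale central limit theorem~\cite{EK}, any such family converges in law to standard Brownian motion.

For (iii), $0<\int_0^\infty\av{q_z}dz<\infty$. So $\Omega_L$ is a martingale bounded in mean square, and its limit has this variance. The uncompensated arrival time is $(\phi_L,t\phi_L)+D(L)\Omega_L$, and the first term has mean square $O(L)$ by (i).
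\end{proof}

In case (i), Eq.~(\ref{total}) now gives $\av{W_L^2}\sim\kappa b^2L^3/3$. At long distances the cubic law of Ref.~\onlinecite{GLMW} therefore describes the broadening of individual pulses. Motion of the centroid supplies only a fraction of order $L^{-2}$ of it. The centroid does obey a cubic law at short distances: for $D(z)=bz$ and $D_*=0$, Eq.~(\ref{jitter}) gives $\av{\delta T_L^2}\sim q_0b^2L^3/3$ as $L\to0$.

\section{Choice of Dispersion Map}

A uniform fiber has $|b|=2|\beta|$, and part (i) gives Eq.~(\ref{intro1}). Compensating elements within a period do not change the leading term, except through the residual dispersion $b\neq0$ that they leave. Nor can that term be reduced by allowing $D_*$ to depend on $L$. The minimum of Eq.~(\ref{jitter}) over $D_*$ lies below its value at $D_*=0$ by
\[
\Big(\int_0^LD\av{q_z}\,dz\Big)^2\Big/\int_0^L\av{q_z}\,dz=O(\ln^2L).
\]
The width of the averaged pulse is a poor guide here. The cubic term in Eq.~(\ref{total}) is smallest at $D_*=bL/2$, and this choice raises the jitter from order $L$ to order $L^2$.

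When every span is fully compensated, as in the link described in Ref.~\onlinecite{GLMW}, $D$ is a sawtooth of height $D_s$. Then $|\bar D|=D_s/2$ and $\sigma=D_s/\sqrt{12}$, and part (ii) with $D_*=0$ gives Eq.~(\ref{intro2}). Collecting the same compensators at the receiver changes the growth from logarithmic to linear, so their positions do matter in this model. For any map with $b=0$, the smallest coefficient is $G=\sigma/2$, attained at $D_*=\bar D$. For the sawtooth this is a quarter of the coefficient at full compensation.

Some variation of $D$ is essential. If $D$ is constant, the potential changes only the phase of $E$. Then $q_z=q_0$, and the jitter $(D-D_*)^2q_0L$ depends on both the potential and the pulse.

\section{Conclusions}

In the random potential model of XPM, under assumptions (A)--(C), the centroid of a compensated pulse is asymptotically Gaussian. Its variance grows linearly or logarithmically with distance, with a leading coefficient fixed by the dispersion map. A stronger potential kicks the pulse harder, but it also divides the pulse into proportionally more speckles, and the two effects cancel at leading order.

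These are long-distance statements about the model. The distance at which they set in depends on the potential and the pulse, and we do not claim that the ten-span link of Ref.~\onlinecite{GLMW} reaches it. The model takes the potential to be independent from span to span, and it lets the spectrum of the pulse broaden without limit. In-line filters, correlations between spans, self-phase modulation and amplifier noise are outside the theorem.

\appendix
\section{Self-Averaging of the Quadratic Variation}

We prove Eq.~(\ref{lln}). Its variance involves eight fields, but we need such moments only over a bounded distance. Let $\ell\ge2\ell_0$, $z\ge2\ell$, $s=z-\ell$ and $I=[s,z]$. Constants $C_\ell$ may depend on $\ell$ but not on $z$.

\begin{lemma}\label{l6}
$\big\langle\,|\av{q_z}_s-\av{q_z}|\,\big\rangle\le C\ell^{-\theta/2}z^{-k}$.
\end{lemma}

\begin{proof}
The difference has mean zero, so it is enough to bound its negative part. The functional $\Lambda(u)=\mu_z(P_Iu)$ is a positive measure, and $\av{q_z}_s=\Lambda(p_s)$. Let $\Lambda'\ge0$ be the density of its absolutely continuous part, and put $\psi=\max(\kappa\Gamma_I-\Lambda',0)$. Then
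\begin{equation}
\av{q_z}_s\ge\kappa(\Gamma_I,p_s)-(\psi,p_s).
\label{lower}
\end{equation}

Let ${\cal E}$ be the region of area $\ell^{k+\theta/2}$ enclosed by a level curve of $\Gamma_I$. The mass of $\Gamma_I$ outside it is $\exp(-\Gamma_I(0)|{\cal E}|)\le\exp(-c\ell^{\theta/2})$. Remove from ${\cal E}\cap\{\psi>0\}$ a null set carrying the singular part of $\Lambda$, and apply Proposition~\ref{p5} to the indicator of what remains. This gives $\int_{\cal E}\psi\le C\ell^{-\theta/2}$. Since also $\psi\le\kappa\Gamma_I\le C\ell^{-k}$, we have $\|\psi\|_*\le C\ell^{-\theta/2}$. By Proposition~\ref{p4},
\begin{equation}
\av{(\psi,p_s)}\le C\ell^{-\theta/2}z^{-k}.
\label{psi}
\end{equation}

Put $v=\kappa e^{-\kappa Q_I}/2\pi$, so that $\hat v=\kappa\Gamma_I$ and $\|v\|_*\le C$. Write $\|\cdot\|_v$ for the norm of $L^2(v\,d\xi)$. By Eq.~(\ref{moyal}), $\kappa(\Gamma_I,p_s)=\|\chi_s\|_v^2$ for each realization. Let $\bar\chi=\av{\chi_s}$, so that $|\bar\chi|^2=m_{[0,s]}p_0$. Lemma~\ref{l1} and Eq.~(\ref{moyal}) give $\int m_{[0,s]}p_0\le Cz^{-k}$. Also $m_{[0,s]}\ge e^{-\kappa Q_{[0,s]}}$. With Eq.~(\ref{q1}), these bounds imply
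\begin{equation}
\av{q_z}-Cz^{-k-\theta}\le\|\bar\chi\|_v^2\le Cz^{-k}.
\label{meanpart}
\end{equation}
Proposition~\ref{p4} and $\hat p_0=p_0$ give
\begin{equation}
\big\langle\|\chi_s-\bar\chi\|_v^2\big\rangle=\big(v,(P_{[0,s]}-P^Y_{[0,s]})p_0\big)
=\kappa(\Gamma_I,m_{[0,s]}p_0)+O(z^{-k-\theta})\le C\ell^{-\theta}z^{-k}.
\label{fluct}
\end{equation}
Insert $\|\chi_s\|_v^2\ge\|\bar\chi\|_v^2-2\|\bar\chi\|_v\|\chi_s-\bar\chi\|_v$ into Eq.~(\ref{lower}). Equations~(\ref{psi})--(\ref{fluct}) and Cauchy--Schwarz then bound the mean of the negative part by $C\ell^{-\theta/2}z^{-k}$.
\end{proof}

\begin{lemma}\label{l7}
There is a variable $Z\ge0$, determined by the potential on $[0,s]$, such that $\av Z\le C_\ell z^{-k}$ and $\av{q_z^2}_s\le C_\ell Z^2$.
\end{lemma}

\begin{proof}
Let $v_0=\exp(-|\xi_1|-|y_z|)$, and consider the finite measure $\lambda(u)=\mu_z(u)+(v_0,u)$. For $r\in I$, a jump $\nu e_r$ changes $\xi_1$ and $y_z$ by at most $C_\ell$. Hence $J_rv_0\le C_\ell v_0$. The measure $u\mapsto\mu_z(J_ru)$ has the density in Eq.~(\ref{w}) with $m_{[r,z]}$ replaced by $1$. This density is bounded, and it vanishes unless $|\xi_1|+|y_z|\le C_\ell$. Therefore
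\[
\lambda(J_ru)\le C_\ell\,\lambda(u)\qquad(u\ge0,\ r\in I).
\]

Set $Z_r=\lambda(p_r)$, which is a bounded process. By Eq.~(\ref{chi}), its drift is at most $\lambda(J_rp_r)\le C_\ell Z_r$. Its quadratic variation grows at the rate
\[
4\sum_j\big[\lambda\big({\rm Re}\,\chi_r^*\chi_r^{(j)}\big)\big]^2\le4Z_r\,\lambda(J_rp_r)\le C_\ell Z_r^2 .
\]
It\^o's formula and Gronwall's inequality give $\av{Z_z^2}_s\le C_\ell Z_s^2$. Since $q_z\le Z_z$, we take $Z=Z_s$.

It remains to bound $\av Z$. Proposition~\ref{p4} gives $\av{(v_0,p_s)}\le Cz^{-k}$. Equation~(\ref{dyson}) gives $\av{p_z}\ge e^{-4\eta\ell}\av{p_s}$ pointwise, so $\av{\mu_z(p_s)}\le e^{4\eta\ell}\av{q_z}\le C_\ell z^{-k}$.
\end{proof}

We finish with the truncation used in laws of large numbers for mixingales~\cite{Andrews}. Put
\[
\Sigma_L=\av{\delta T_L^2},\qquad \zeta_z=z^kq_z,\qquad \zeta_z'=\av{\zeta_z}_{z-\ell},\qquad H(z)=(D(z)-D_*)^2z^{-k}.
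\]
Both $H$ and $\av{\zeta_z}$ are bounded on $[1,\infty)$. The variance formulas already proved show that $\Sigma_L\to\infty$, and that $\int_1^LH\,dz\le C\Sigma_L$ for large $L$. Moreover,
\[
[T]_L-\Sigma_L=\int_{2\ell}^LH(z)\,\big(\zeta_z-\av{\zeta_z}\big)\,dz+O(C_\ell).
\]

Fix $M>0$, and let ${\cal A}_z$ be the event that the variable of Lemma~\ref{l7} satisfies $z^kZ\le M$. Its complement has probability at most $C_\ell/M$. Write
\[
\zeta_z-\av{\zeta_z}=(\zeta_z-\zeta_z')1_{{\cal A}_z}+(\zeta_z-\zeta_z')1_{{\cal A}_z^c}+\big(\zeta_z'-\av{\zeta_z}\big).
\]
The first term has mean square at most $C_\ell M^2$. Its conditional mean at $z-\ell$ is zero, so its values at points at least $\ell$ apart are uncorrelated. Its integral against $H$ therefore has mean square at most $C_\ell M^2\Sigma_L$.

By Lemma~\ref{l6}, the third term has mean absolute value at most $C\ell^{-\theta/2}$. The second has mean absolute value at most $2\av{\zeta_z'1_{{\cal A}_z^c}}\le C\ell^{-\theta/2}+C_\ell/M$. Altogether,
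\[
\limsup_{L\to\infty}\frac{\big\langle\,|[T]_L-\Sigma_L|\,\big\rangle}{\Sigma_L}\le C\ell^{-\theta/2}+\frac{C_\ell}M .
\]
Letting $M\to\infty$ and then $\ell\to\infty$ proves Eq.~(\ref{lln}).

\end{document}
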